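# Lower precision is not always cheaper for LSQR: an asymptotic law for model ill-posed problems with Gaussian rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower precision is often accurate enough for LSQR applied to a discrete ill-posed problem, but it saves work only if the number of iterations does not grow too much. We determine this number for LSQR with full reorthogonalization, stopped by the discrepancy principle. Our model problem has order $n$, singular values $j^{-\alpha}$ of multiplicity $l$, exact data satisfying the discrete Picard condition, and evenly spread noise. The results are asymptotic in $t=\ln(1/\mathbf u)$, where $\mathbf u$ is the roundoff unit and $\ln n=o(t)$. The noise level determines an explicit singular value cut-off $1/\omega$. For $\omega/l\ll t^{1+\alpha}\ll\omega$, we prove that every backward stable computation stops within

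$$(1+o(1))\,\frac{\omega}{2\,\Gamma(1+\alpha)}\Big(\frac{\pi}{t}\Big)^{\alpha}$$

iterations. This number is attained with probability tending to one if rounding is modelled by independent Gaussian errors in the matrix-vector products. In this range and model, halving the number of digits multiplies the iteration count by $2^\alpha$. If the cost of an iteration is proportional to the number of digits, lower precision then saves work for $\alpha<1$ and adds work for $\alpha>1$.

## 1 Introduction

Short floating point formats make matrix-vector products cheaper. Inverse problems are a natural place to use them, because their data have few correct digits. A discrete linear ill-posed problem reads

$$Ax=b,\qquad b=b_{ex}+e,\qquad b_{ex}=Ax_{ex}, \tag{1.1}$$

where $e$ is noise and the singular values of $A$ decay to zero. If they decay like $j^{-\alpha}$, the problem is called mildly ill-posed for $1/2<\alpha\le1$ and moderately ill-posed for $\alpha>1$. A standard way to regularize it is to run LSQR [17] and stop early.

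Li [12] studied LSQR based on the Lanczos bidiagonalization with full reorthogonalization (LBFRO), and gave a condition on the roundoff unit $\mathbf u$ under which the regularized solution keeps its accuracy. That analysis includes multiple singular values. From the cost of one iteration, Li estimated that single precision should need about half the time of double precision.

This estimate presumes that the number of iterations does not depend on the precision, which is doubtful when singular values are multiple. An example is $A=I_l\otimes A_0$, where one operator acts on each of $l$ rows or slices of an image. Exact LSQR sees only the distinct singular values [11]. The computed LBFRO is exact for a nearby matrix $A+E$ [13], in which each multiple singular value may have become a cluster of width about $\mathbf u$. We therefore ask: *how many iterations does lower precision cost, and for which degrees of ill-posedness does it still save work?*

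The mechanism of such delays is well known for conjugate gradients without reorthogonalization. Greenbaum [7] related that computation to an exact one with tightly clustered eigenvalues; see also [3, 5, 8]. Notay [16] estimated the delay caused by isolated eigenvalues. Musco, Musco and Sidford [14] constructed a spectrum for which polynomials that are small on tiny intervals around the eigenvalues must have high degree. Recent work gives precision bounds for conjugate gradients [21] and studies reorthogonalization in LSQR through error bounds and experiments [6]. For power-law spectra, the order of convergence in exact arithmetic is known [9, 15, 22], and [22] points out its sensitivity to rounding. We know of no earlier result that gives the asymptotic iteration count for these spectra as a function of the precision.

We obtain such a result for the model of [12], with each singular value $j^{-\alpha}$ of multiplicity $l$. Put $t=\ln(1/\mathbf u)$, and let $1/\omega$ be the cut-off defined in (2.2). We assume that $t\to\infty$, $\ln n=o(t)$ and $t^{1+\alpha}=o(\omega)$, and that the noise is spread over many singular subspaces.

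First, every backward stable run satisfies the discrepancy principle within $(1+o(1))k_*$ iterations, where

$$k_*=\frac{\omega}{2\,\Gamma(1+\alpha)}\Big(\frac{\pi}{t}\Big)^{\alpha}. \tag{1.2}$$

Second, if also $\omega/l=o(t^{1+\alpha})$, then $(1-o(1))k_*$ iterations are needed whenever the backward error splits the singular values in the sense of Section 2.2. Independent Gaussian errors in the products do so with probability tending to one. In this range and model, with cost per iteration proportional to $t$, the break-even point for lower precision is exactly the boundary $\alpha=1$ between mild and moderate ill-posedness. The condition on $l$ is sharp, in that $o(k_*)$ iterations suffice when $t^{1+\alpha}=o(\omega/l)$.

The proofs use logarithmic potentials, as in [2]. In the limit, the clusters act as a Robin boundary condition, much as the wires of a Faraday cage do [4]. We solve the limiting problem through a difference equation of the kind that occurs for waves on a sloping beach [18].

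Section 2 sets up the problem and the error models. Sections 3 and 4 prove the upper and lower bounds. Section 5 compares the work in two precisions, and Section 6 concludes.

## 2 Preliminaries

Norms are 2-norms, and $z=x+iy$ is a complex variable. The letters $C,c$ denote positive constants that depend only on fixed parameters. For standard facts on potentials and Green functions we refer to [19].

### 2.1 The model problem and LSQR

Fix $\alpha>1/2$, $\beta>0$ and $\tau>1$. Let $A\in\mathbb R^{n\times n}$, $n=rl$, have the following singular value decomposition, and let $b_{ex}$ satisfy the discrete Picard condition in the form of [12, Remark 3.1]:

$$A=\sum_{j=1}^r\sigma_jU_jV_j^T,\qquad U_j,V_j\in\mathbb R^{n\times l},\qquad \sigma_j=j^{-\alpha},\qquad \|U_j^Tb_{ex}\|=\sigma_j^{1+\beta}. \tag{2.1}$$

Put $\delta=\|e\|$ and

$$\gamma=\frac1\alpha,\qquad \nu=1+\beta-\frac\gamma2>0,\qquad c_\nu=2^{2\nu-1}\Gamma(\nu)\Gamma(\nu+1),\qquad \kappa=\frac{\Gamma(1+\alpha)}{\pi^\alpha},$$

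$$\omega=\Big(\frac{c_\nu}{\alpha(\tau^2-1)\delta^2}\Big)^{1/(2\nu)},\qquad N=\omega^\gamma,\qquad t_0=\Big(\frac\omega l\Big)^{1/(1+\alpha)}. \tag{2.2}$$

Thus about $N$ distinct singular values exceed $1/\omega$, and $k_*=\omega t^{-\alpha}/(2\kappa)$.

All limits refer to a sequence of problems and precisions with $t=\ln(1/\mathbf u)\to\infty$ and

- **(A1)** $\ln n=o(t)$;
- **(A2)** $\max_j\|U_j^Te\|^2=o(\delta^2/N)$;
- **(A3)** $t^{1+\alpha}=o(\omega)$.

Gaussian white noise satisfies (A2) with probability tending to one if $N\ln r=o(r)$.

Conditions (A2) and (A3) give $N=o(r)$ and $t=o(N)$. Hence $t$, $\omega$, $k_*$, $1/\delta$ and the reciprocals of the gaps between the $\sigma_j$ are at most $n^C$. We call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. By (A1), $n^C\mathbf u$ is negligible. In particular, the accuracy condition of [12] is met.

After $k$ steps, the Lanczos bidiagonalization of $A$ started at $b$ has produced bases $P_{k+1}=(p_1,\dots,p_{k+1})$ and $Q_k=(q_1,\dots,q_k)$. It has also produced a $(k+1)\times k$ lower bidiagonal matrix $B_k$, with diagonal entries $\alpha_i$ and subdiagonal entries $\beta_{i+1}$. With $\beta_1=\|b\|$, the LSQR residual norm and the stopping index of the discrepancy principle are

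$$\bar\phi_{k+1}=\min_{v}\|B_kv-\beta_1e_1\|,\qquad k_{DP}=\min\{k:\bar\phi_{k+1}\le\tau\delta\}.$$

In finite precision we use the same definitions with the computed $B_k$ and $\beta_1$. As in [12, Section 3], the small least squares problem is solved exactly.

We will use the normalized Bessel function

$$\mathcal J(\xi)=\Gamma(\nu+1)(2/\xi)^\nu J_\nu(\xi)=\prod_{i\ge1}(1-\xi^2/\lambda_i^2),\qquad 0<\lambda_i=\pi i+O(1).$$

It satisfies $|\mathcal J(\xi)|\le C(1+\xi)^{-\nu-1/2}$ for $\xi\ge0$, and $\int_0^\infty\mathcal J(\xi)^2\xi^{2\nu-1}d\xi=c_\nu$. It is extremal in the following sense. Every even entire function $F$ of exponential type at most $\theta$ with $F(0)=1$ satisfies

$$\int_0^\infty|F(\xi)|^2\xi^{2\nu-1}d\xi\ge c_\nu\theta^{-2\nu}. \tag{2.3}$$

This is the reproducing kernel inequality at the origin in the homogeneous de Branges space of order $\nu-1$; see [10].

### 2.2 Rounding errors and the perturbed problem

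Fix a sufficiently large constant $C_0$. We call a run *stable* if, for each $k\le k_{DP}$, the computed $\beta_1$ and $B_k$ are those of the exact bidiagonalization of a matrix $A+E$ started at a vector $\bar b$, with

$$\|E\|\le n^{C_0}\mathbf u,\qquad \|\bar b-b\|\le n^{C_0}\mathbf u.$$

The perturbations may depend on $k$. By the backward error theorem of [13], restated in [12, Theorem 2.1], the floating point LBFRO is stable when it keeps both bases orthogonal to working accuracy.

By Weyl's inequality, the singular values of $A+E$ form clusters $\bar\sigma_{j1},\dots,\bar\sigma_{jl}$ within $\|E\|$ of $\sigma_j$. Let $\bar u_{ji}$ be the left singular vectors. Let $\mathfrak m$ be the measure that puts mass $\delta^{-2}(\bar u_{ji}^T\bar b)^2$ at each point $\omega\bar\sigma_{ji}$. The minimal residual property of exact LSQR gives

$$\frac{\bar\phi_{k+1}^2}{\delta^2}=\min_{\psi\in\Pi_k}\int\psi(\xi/\omega)^2\,d\mathfrak m(\xi), \tag{2.4}$$

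where $\Pi_k$ is the set of even real polynomials of degree at most $2k$ with $\psi(0)=1$.

A lower bound needs more than stability, since stability allows $E=0$. We call $(E,\bar b)$ *splitting* if, for all $j\le N$ and all $i\ne i'$,

$$|\bar\sigma_{ji}-\bar\sigma_{ji'}|\ge n^{-C_0}e^{-t},\qquad |\bar u_{ji}^T\bar b|\ge n^{-C_0}. \tag{2.5}$$

A stable run is splitting if its perturbation at $k=k_{DP}$ can be chosen to satisfy (2.5).

The *Gaussian model* is the LBFRO in which only the products are inexact:

$$\beta_1p_1=b,\qquad \alpha_iq_i=(I-Q_{i-1}Q_{i-1}^T)(A^Tp_i+f_i),\qquad \beta_{i+1}p_{i+1}=(I-P_iP_i^T)(Aq_i+f_i'). \tag{2.6}$$

Here $f_i,f_i'$ are independent $\mathcal N(0,\mathbf u^2I/n)$ vectors, so their norms are close to $\mathbf u\|A\|$.

**Lemma 2.1.** *Assume (A1)–(A3), and let $\|E\|$ and $\|\bar b-b\|$ be negligible.*

*(a) If continuous functions $h_t$ converge to $h$ locally uniformly on $[0,\infty)$, and $|h_t(\xi)|\le C(1+\xi)^{-2\nu-1}$, then*

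$$\int h_t\,d\mathfrak m\to h(0)+\frac{\tau^2-1}{c_\nu}\int_0^\infty h(\xi)\,\xi^{2\nu-1}d\xi .$$

*(b) For large $t$ and all $0\le\xi\le t$, we have $\mathfrak m([\xi,\xi+1/6])\ge c/(1+\xi)$.*

*Proof.* Cluster $j$ of $\mathfrak m$ lies at negligible distance from $\xi_j=(N/j)^\alpha$. By the $\sin\Theta$ theorem, its mass $m_j$ differs negligibly from $\delta^{-2}\|U_j^Tb\|^2$. Fix $R>1$. By (2.1), (2.2) and (A2), uniformly for $j\le RN$,

$$m_j=(1+o(1))\,\delta^{-2}\sigma_j^{2+2\beta}=(1+o(1))\,\frac{\alpha(\tau^2-1)}{c_\nu N}\,\xi_j^{2\nu+\gamma}. \tag{2.7}$$

In the subspaces with $j>RN$, the component of $e$ has norm $(1-o(1))\delta$, and that of $b_{ex}$ has norm $O(R^{-\alpha\nu}\delta)$. These clusters therefore have total mass $1+O(R^{-\alpha\nu})+o(1)$, and they lie in $[0,2R^{-\alpha}]$.

The clusters with $j<N/R$ contribute at most $CN^{-1}\sum_{j<N/R}(j/N)^{\alpha-1}=O(R^{-\alpha})$ to the integral. The remaining clusters give a Riemann sum in the variable $j/N=\xi^{-\gamma}$. Letting $t\to\infty$ and then $R\to\infty$ proves (a).

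For (b), the spacing of the $\xi_j$ in $[\xi+1/12,\xi+1/8]$ is $O((1+\xi)^{1+\gamma}/N)$, which is $o(1)$ by (A3). This interval thus contains at least $cN(1+\xi)^{-1-\gamma}$ of them. By (2.7), their total mass is at least $c(1+\xi)^{2\nu-1}\ge c/(1+\xi)$. ∎

## 3 Number of iterations of a stable computation

We rescale the singular values by $t^\alpha$, so that they become

$$z_j=(t/j)^\alpha .$$

The following heuristic explains our first lemma. Suppose that a polynomial of degree $2k$ has zeros with density $2k\varphi$ and has size $e^{2kW}$ between the clusters. Each zero inside a cluster reduces it there by a factor $e^{-t}$, so cluster $j$ needs $2kW(z_j)/t$ zeros. The $z_j$ have density $\gamma t\,x^{-1-\gamma}$. This suggests the equation $W=\alpha x^{1+\gamma}\varphi$, which we now solve.

**Lemma 3.1.** *There is a continuous function $\varphi\ge0$ on $(0,\infty)$, with integral $1/2$ and with $\varphi(s)=O(s^{a-1})$ for every $a\in(-\gamma,1)$, such that*

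$$W(z)=\int_0^\infty\ln|1-z^2/s^2|\,\varphi(s)\,ds$$

*satisfies*

$$W(x)=\alpha x^{1+\gamma}\varphi(x)\quad(x>0),\qquad \frac2\pi\int_0^\infty\frac{W(x)}{x^2}\,dx=\kappa. \tag{3.1}$$

*The function $W$ is continuous on $\mathbb C$, and $0\le W(x)\le C\ln(2+|x|)$ on $\mathbb R$. For each $\kappa'<\kappa$, we have $W(z)\ge\kappa'|y|$ in a neighbourhood of $0$.*

*Proof.* For $0<\operatorname{Re}\zeta<1+\gamma$ define

$$T(\zeta)=\exp\int_0^\infty\frac{\cosh((2\zeta-1-\gamma)v)-1}{2v\cosh v\,\sinh\gamma v}\,dv .$$

Since $\cosh$ is even, $T(1)=T(\gamma)$. For $0<\operatorname{Re}\zeta<1$,

$$\ln\frac{T(\zeta+\gamma)}{T(\zeta)}=\int_0^\infty\frac{\sinh((2\zeta-1)v)}{v\cosh v}\,dv=\ln\tan\frac{\pi\zeta}2. \tag{3.2}$$

The last equality follows by integrating $\int_0^\infty\cosh(av)/\cosh v\,dv=\frac\pi2\sec\frac{\pi a}2$ with respect to $a$. Put

$$M(\zeta)=\pi^{-\alpha\zeta}\,\Gamma(1+\alpha\zeta)\,\frac{T(\zeta+\gamma)}{2T(\gamma)},\qquad -\gamma<\operatorname{Re}\zeta<1 .$$

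By the Lévy–Khintchine formula, $T(\zeta)=\mathbb E\,e^{(2\zeta-1-\gamma)Y}$, where $Y$ is symmetric with Lévy density $(4v\cosh v\sinh\gamma v)^{-1}$. After an exponential change of measure, $T(\zeta+\gamma)/T(\gamma)$ is therefore the $\zeta$-th moment of a positive random variable. The factor $\pi^{-\alpha\zeta}\Gamma(1+\alpha\zeta)$ is the $\zeta$-th moment of $(Z/\pi)^\alpha$, with $Z$ standard exponential. Hence $2M(\zeta)=\mathbb E\,X^{-\zeta}$ for a positive random variable $X$.

Since $|T(\zeta)|\le T(\operatorname{Re}\zeta)$, the function $M$ decays exponentially on vertical lines. Mellin inversion shows that $X$ has a continuous density $2\varphi$ with the stated bounds. Thus $M(\zeta)=\int_0^\infty s^{-\zeta}\varphi(s)ds$. The bounds on $\varphi$ give the continuity of $W$ and its logarithmic upper bound.

For $0<\operatorname{Re}\zeta<1$ we have

$$\int_0^\infty\ln|1-x^2/s^2|\,x^{-\zeta-1}dx=s^{-\zeta}\,\frac\pi\zeta\cot\frac{\pi\zeta}2 .$$

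Fubini's theorem and (3.2) give

$$\int_0^\infty W(x)x^{-\zeta-1}dx=\frac\pi\zeta\cot\frac{\pi\zeta}2\,M(\zeta)=\alpha\pi^{1-\alpha\zeta}\Gamma(\alpha\zeta)\frac{T(\zeta)}{2T(\gamma)}=\alpha M(\zeta-\gamma).$$

Uniqueness of the Mellin transform yields the first identity in (3.1), and hence $W\ge0$ on $\mathbb R$. That identity and $T(1)=T(\gamma)$ give

$$\frac2\pi\int_0^\infty\frac{W(x)}{x^2}dx=\frac{2\alpha}\pi M(1-\gamma)=\pi^{-\alpha}\Gamma(1+\alpha).$$

Finally, each function $\ln|1-z^2/s^2|$ is the Poisson integral of its boundary values. By Fubini's theorem, $W(z)=\frac{|y|}\pi\int_{\mathbb R}W(s)|z-s|^{-2}ds$ for $y\neq0$. Fatou's lemma now gives $\liminf_{z\to0}W(z)/|y|\ge\kappa$. ∎

We next turn $W$ into a polynomial.

**Lemma 3.2.** *Fix $0<\kappa_1<\kappa$ and $0<\epsilon\le1$. Let $k/t\to\infty$ and $\ln(1/\eta)\sim t$. For large $t$ there is an even real polynomial $\chi$ of degree at most $2(1+\epsilon)k$, with $\chi(0)=1$, such that*

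$$|\chi(x)|\le|\mathcal J(2\kappa_1kx)|+e^{-ck}$$

*for every $x\ge0$ within distance $\eta$ of some $z_j$.*

*Proof.* **Step 1: modifying $W$ near the origin.** Choose $\kappa'\in(\kappa_1,\kappa)$, and then $0<a\le(\kappa'-\kappa_1)/2$ such that $W\ge\kappa'|y|$ for $|z|\le a$. Let $W_0(z)=\kappa_1|y|-\operatorname{Re}z^2$. On $|z|=a$,

$$W-W_0\ge(\kappa'-\kappa_1)|y|+a^2-2y^2\ge a^2 .$$

Choose $\epsilon_0\in(0,a^2)$ so that $\{x>0:W(x)+x^2=\epsilon_0\}$ has measure zero. Define

$$\widetilde W=\max\{W_0,\,W-\epsilon_0\}\quad(|z|\le a),\qquad \widetilde W=W-\epsilon_0\quad(|z|>a).$$

This function is continuous and subharmonic. Its Riesz measure $\tilde\mu$ is symmetric about both axes. Since $\widetilde W-W$ is constant outside a disc and $\widetilde W(0)=0$, the measure $\tilde\mu$ has mass one and

$$\widetilde W(z)=\tfrac12\int\ln|1-z^2/\zeta^2|\,d\tilde\mu(\zeta).$$

Choose $a_0>0$ such that $W_0>W-\epsilon_0$ for $|z|\le2a_0$. In this disc, $\tilde\mu$ is the measure $(\kappa_1/\pi)dx$ on the real diameter. Let

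$$\mathcal D=\{x>0:W(x)+x^2>\epsilon_0\},\qquad [a,\infty)\subset \mathcal D\subset(2a_0,\infty).$$

Near every point of $\mathcal D$ we have $\widetilde W=W-\epsilon_0$ and $d\tilde\mu=\varphi\,dx$. At every other $x>0$ we have $\widetilde W(x)=-x^2$.

**Step 2: the zeros.** Let $\chi_0$ be the polynomial with $\chi_0(0)=1$ and three groups of zeros:

1. the points $\pm\lambda_i/(2\kappa_1k)$ that lie in $[-2a_0,2a_0]$;
2. the points $\pm z_j$ with $z_j\in \mathcal D$, each with multiplicity $\lceil2kW(z_j)/t\rceil$;
3. points in $2a_0\le|z|\le a$, symmetric about both axes, whose counting measure divided by $2k$ converges weakly to the part of $\tilde\mu$ outside $[-2a_0,2a_0]\cup\pm \mathcal D$.

Rounding up in the second group adds $O(t)=o(k)$ zeros. By (3.1) and the logarithmic bound on $W$, the counting measure of this group divided by $2k$ tends to $\varphi(|x|)dx$ on $\pm \mathcal D$, with no loss of mass at infinity. Thus $\deg\chi_0=(2+o(1))k$, and the normalized zero measure of $\chi_0$ tends weakly to $\tilde\mu$. Since $\lambda_i\ge ci$, the function $\ln|\zeta|$ is uniformly integrable near $0$ with respect to these measures.

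**Step 3: the range $x\le a_0$.** In $|z|<2a_0$ write

$$\chi_0(z)=\mathcal J(2\kappa_1kz)\,e^{2kh_k(z)},$$

where $h_k$ is even and analytic with $h_k(0)=0$. By Step 2 and $\lambda_i=\pi i+O(1)$, the functions $h_k$ converge locally uniformly. Since $\frac1\pi\int_0^\infty\ln|1-z^2/s^2|ds=|y|$, the real part of the limit is $\widetilde W-\kappa_1|y|=-\operatorname{Re}z^2$. Hence $h_k(z)/z^2\to-1$ uniformly for $|z|\le a_0$. For large $t$ this gives $|\chi_0(x)|\le|\mathcal J(2\kappa_1kx)|$ on $[0,a_0]$.

**Step 4: the range $a_0\le x\le R+1$, with $R$ fixed.** Consider any sequence of points $x\to x^*$ in this range with $|x-z_j|\le\eta$, where $j$ may vary. Remove from $\chi_0$ the $o(k)$ zeros of the second group at $\pm z_j$, if there are any. By upper semicontinuity of the logarithmic kernel, the remaining factor has modulus at most $\exp(2k(\widetilde W(x^*)+o(1)))$.

If $x^*\in \mathcal D$, the removed factor has modulus at most $\exp(-2k(W(x^*)-o(1)))$, and $\widetilde W(x^*)-W(x^*)=-\epsilon_0$. If $x^*\notin \mathcal D$, the removed factor has modulus at most one, and $\widetilde W(x^*)\le-a_0^2$. By compactness, $|\chi_0(x)|\le e^{-ck}$ uniformly at these points.

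**Step 5: the largest singular values.** By Step 2, $|\chi_0(x)|\le(Cx)^{3k}$ for $x\ge1$, with $C$ independent of $R$. Put

$$\chi=\chi_0\chi_1,\qquad \chi_1(z)=\prod_{z_j>R}(1-z^2/z_j^2)^{\lceil6k(\ln z_j)/t\rceil}.$$

The degree of $\chi_1$ is $12k\int_R^\infty\gamma s^{-1-\gamma}\ln s\,ds+o(k)$, which is at most $\epsilon k$ if $R$ is large. For $R\ge3$ we have $|\chi_1|\le1$ on $[0,R+1]$, so Steps 3 and 4 apply to $\chi$. If $z_j>R$ and $|x-z_j|\le\eta$, then

$$\ln|\chi(x)|\le3k\ln(Cx)+k\ln x-(6-o(1))k\ln x\le-k$$

for $R$ large enough. ∎

These lemmas give the upper bound.

**Theorem 3.1.** *For the model (2.1) under (A1)–(A3), every stable run satisfies*

$$k_{DP}\le(1+o(1))\,k_*\qquad\text{and}\qquad k_{DP}\le C\omega t_0^{-\alpha}.$$

*Proof.* Fix $\epsilon\in(0,1]$. Take $k=\lceil(1+\epsilon)k_*\rceil$ and $\eta=t^\alpha n^{C_0}\mathbf u$, and choose $\kappa_1<\kappa$ with $\theta=(1+\epsilon)\kappa_1/\kappa>1$. Lemma 3.2 applies by (A1) and (A3). Put $\psi(s)=\chi(t^\alpha s)$. The total mass of $\mathfrak m$ is at most $n^C$, and $e^{-ck}$ is negligible. Lemma 2.1(a) therefore gives

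$$\limsup\int\psi(\xi/\omega)^2d\mathfrak m\le1+\frac{\tau^2-1}{c_\nu}\int_0^\infty\mathcal J(\theta\xi)^2\xi^{2\nu-1}d\xi=1+(\tau^2-1)\theta^{-2\nu}<\tau^2 .$$

By (2.4), $k_{DP}\le(1+\epsilon)k$ for large $t$. Since $\epsilon$ is arbitrary, the first bound follows.

For the second bound, let $j_0=\lceil t_0\rceil$, $s_0=2\sigma_{j_0}$ and $d=\lceil L\omega s_0\rceil$, with $L$ fixed. Use the even polynomial

$$\psi(s)=\left(\frac{\sin((2d+1)\arcsin(s/s_0))}{(2d+1)s/s_0}\right)^{\lceil\nu+1/2\rceil}\prod_{j<j_0}\prod_{i=1}^l\Big(1-\frac{s^2}{\bar\sigma_{ji}^2}\Big).$$

It vanishes on the clusters $j<j_0$. On the others, $|\psi(\xi/\omega)|\le\min\{1,(L\xi)^{-\nu-1/2}\}$. By Lemma 2.1(a), the integral in (2.4) is at most $1+CL^{-2\nu}+o(1)$, which is less than $\tau^2$ for large $L$. The degree is $O(lt_0+\omega t_0^{-\alpha})$, and $lt_0=\omega t_0^{-\alpha}$. ∎

**Remark 3.1.** The second construction is the classical one for compact operators; compare [9, 15]. In exact arithmetic it needs only one factor for each $j<j_0$. Taking $j_0=\lceil\omega^{1/(1+\alpha)}\rceil$ then gives the known bound $k_{DP}=O(\omega^{1/(1+\alpha)})$, which is $o(k_*)$ by (A3).

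## 4 Number of iterations when the errors split the singular values

We first identify the backward error of the Gaussian model. The conditioning argument is the one used to bidiagonalize a Gaussian matrix [20].

**Lemma 4.1.** *The process (2.6) has the same law as the exact bidiagonalization of $A+E$ started at $b$, where $E$ has independent $\mathcal N(0,\mathbf u^2/n)$ entries. For the model (2.1) under (A1)–(A3), it is stable and splitting with probability tending to one.*

*Proof.* The exact process for $A+E$ satisfies (2.6) with $f_i=E^Tp_i$ and $f_i'=Eq_i$. Reveal these products in the order in which they are used. Each new Lanczos vector is determined by the products already revealed.

Suppose that $E^TP$ and $EQ$ have been revealed. By induction and orthogonal invariance, the block $(I-PP^T)E(I-QQ^T)$ then has the conditional law of the same block of an independent copy of $E$. The next Lanczos vector is orthogonal to its predecessors, so the projected error in (2.6) involves only this block. It is therefore distributed as the projection of a fresh $\mathcal N(0,\mathbf u^2I/n)$ vector. This proves the first claim. Stability follows because $\|E\|\le3\mathbf u$ with probability tending to one.

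Let $H_j$ be the symmetric part of $U_j^TEV_j$. It is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $\mathbf u^2/(2n)$. By [1], an $l\times l$ matrix from this ensemble with off-diagonal variance $1/l$ has at least two eigenvalues in a given interval of length $h$ with probability at most $C(lh)^2$. For $H_j$ this probability is thus at most $C(nh/\mathbf u)^2$.

Cover $[-3\mathbf u,3\mathbf u]$ by $O(n^4)$ overlapping intervals of length $4\mathbf un^{-4}$. A union bound shows that, with probability tending to one, all eigenvalue gaps of all $H_j$ are at least $2\mathbf un^{-4}$.

Each unit eigenvector $w_{ji}$ of $H_j$ is uniform on the sphere, up to sign. For $j\le N$ we therefore have $|w_{ji}^TU_j^Tb|\ge n^{-2}\|U_j^Tb\|$, except with probability $O(n^{-3/2})$. There are at most $n$ such vectors, so all these inequalities hold with probability tending to one. Moreover, $\|U_j^Tb\|\ge n^{-C}$ for $j\le N$, by (2.7).

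It remains to transfer these bounds to $A+E$. Its singular values are eigenvalues of $\begin{pmatrix}0&A+E\\(A+E)^T&0\end{pmatrix}$. Let $X_j=2^{-1/2}\binom{U_j}{V_j}$. Write a unit eigenvector for an eigenvalue $\bar\sigma$ in cluster $j$ as $X_jw+w'$, with $X_j^Tw'=0$. Projecting the eigenvalue equation onto the complement of the range of $X_j$, and then onto that range, gives

$$\|w'\|\le n^C\mathbf u,\qquad \|H_jw-(\bar\sigma-\sigma_j)w\|\le n^C\mathbf u^2 .$$

Thus $\bar\sigma-\sigma_j$ is within $n^C\mathbf u^2$ of an eigenvalue of $H_j$. By the gap bound, $w$ is within $n^C\mathbf u$ of the corresponding $\pm w_{ji}$. Orthogonal eigenvectors must correspond to different indices $i$. Hence the gaps in cluster $j$ are at least $\mathbf un^{-4}$, and $\bar u_{ji}$ differs negligibly from $\pm U_jw_{ji}$. This gives (2.5). ∎

The next lemma bounds the growth near the origin of a polynomial that is small on most clusters. Put

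$$d_j=z_j-z_{j+1},\qquad \varrho=t^{1+\alpha}/\omega .$$

By (A3), $\varrho\to0$.

**Lemma 4.2.** *Assume (A1)–(A3) and let $\ln(1/\eta)\sim t$. Call all but $o(t)$ of the indices $j\le N$ good. For each good $j$, let $I_j\subset[z_j-d_j/8,z_j+d_j/8]$ be a closed interval of length $2\eta$. Let $g$ be the Green function, with pole at infinity, of the complement of $S=\bigcup\pm I_j$. Then*

$$g(z)\le\kappa|y|+o(\varrho)\qquad\text{uniformly for }|z|\le\varrho .$$

*Proof.* **Step 1: a bound away from the origin.** Fix a large $R$, and let $W_R$ be defined like $W$, with the integral restricted to $[1/R,R]$. For $0\le x\le2R$,

$$W(x)-W_R(x)\le\epsilon_R:=\int_{(0,1/R)\cup(R,\infty)}\ln(1+4R^2/s^2)\,\varphi(s)\,ds .$$

By Lemma 3.1, $\epsilon_R\to0$ as $R\to\infty$.

For each good $j$ with $z_j\in[1/R,R]$, spread the mass $W(z_j)/t$ uniformly over $I_j$. Call the resulting measure $\mu_R$, and put $\Phi(z)=\int\ln|1-z^2/s^2|\,d\mu_R(s)$. By (3.1), $\mu_R$ tends weakly to $\varphi\,ds$ on $[1/R,R]$. The omitted indices account for mass $o(1)$.

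Let $x\in I_i$ with $x\le2R$. Each interval carrying mass has mass $O(1/t)$ and lies at distance at least $c/t$ from all other intervals. Those with $j\ne i$ that lie within a small distance $h$ of $x$ thus contribute $O(h\ln(1/h))$ to $\Phi(x)$. Together with weak convergence, this shows that the intervals with $j\ne i$ contribute $W_R(x)+o(1)$, uniformly in $x$. The interval $I_i$ contributes at least $-W(x)-o(1)$, because $\ln\eta\sim-t$.

For $x>2R$ we have $\Phi(x)\ge0$. Hence $\Phi\ge-\epsilon_R-o(1)$ on $S$, and the maximum principle gives

$$2\mu_R(\mathbb R)\,g\le\Phi+\epsilon_R+o(1)\qquad\text{on }\mathbb C .$$

With one fixed $R$, this shows $g(x)\le C\ln(2+x)$ for $x\ge0$. Also $\limsup\Phi(x)\le W_R(x)$ by upper semicontinuity, so letting $R\to\infty$ gives $\limsup g(x)\le W(x)$. By the reverse Fatou lemma and (3.1), for each fixed $a>0$,

$$\frac2\pi\int_a^\infty\frac{g(x)}{x^2}\,dx\le\kappa+o(1). \tag{4.1}$$

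**Step 2: the contribution of $[0,a]$.** By symmetry, $g(z)=\int\ln|z^2-s^2|\,d\mu(s)+\text{const}$, where $\mu$ is the restriction of the equilibrium measure of $S$ to $(0,\infty)$. Consequently $g(x+iy)$ increases with $|y|$, we have $g(z)\le g(i|z|)$, and

$$g(z)=\frac y\pi\int_{\mathbb R}\frac{g(s)}{|z-s|^2}\,ds\qquad(y>0). \tag{4.2}$$

In particular, $g(iy)/y$ decreases in $y$. Put $K=g(i\varrho)/\varrho$. Using also $g(ix)\ge g(ix)-g(0)\ge\mu([0,x])\ln2$, we obtain for $x>0$

$$g(x)\le K\max\{x,\varrho\},\qquad \mu([0,x])\le2K\max\{x,\varrho\}. \tag{4.3}$$

Let $a\le1$, and consider a cell $[z_{j+1},z_j]$ that meets $[0,a]$. Then $j+1\ge t$. Suppose that $j$ is good. Averaging over $x'\in I_j$ shows that some $x'\in I_j$ satisfies

$$\int_{I_j}\ln\frac{d_j}{2|x'-s|}\,d\mu(s)\le\Big(1+\ln\frac{d_j}\eta\Big)\mu(I_j)\le2t\mu(I_j).$$

The disc $|z-x'|\le d_j/2$ meets $S$ exactly in $I_j$, and $g(x')=0$. By Jensen's formula, the left side above is the mean of $g$ over the boundary circle. Since $g\ge0$, Harnack's inequality in the upper half-plane gives

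$$g(x)\le g(x+id_j)\le Ct\mu(I_j),\qquad z_{j+1}\le x\le z_j .$$

We have $td_j\le\alpha z_j^{1+\gamma}$. The good cells therefore contribute at most

$$C\int_0^{2a}\frac{s^{1+\gamma}}{s^2+\varrho^2}\,d\mu(s)\le CKa^\gamma$$

to $\int_0^ag(x)(x^2+\varrho^2)^{-1}dx$. The last inequality follows from (4.3) on $[0,\varrho]$ and on the dyadic intervals above $\varrho$. The constant $C$ does not depend on $a$.

By (4.3), each of the $o(t)$ other cells with $j\le N$ that meet $[0,a]$ contributes at most $K\ln(z_j/z_{j+1})\le CK/t$. The rest of $[0,a]$ lies in $[0,\varrho/t]$ and contributes at most $K/t$. Thus

$$\int_0^a\frac{g(x)}{x^2+\varrho^2}\,dx\le(Ca^\gamma+o(1))K. \tag{4.4}$$

**Step 3: conclusion.** Equation (4.2) at $z=i\varrho$, together with (4.1) and (4.4), gives $K\le(Ca^\gamma+o(1))K+\kappa+o(1)$. Taking $a$ small shows that $K=O(1)$.

Now fix $\epsilon\in(0,1)$, and let $|x|\le\varrho$ and $\epsilon\varrho\le y\le\varrho$. Then $|z-s|^2\ge c\epsilon^2(s^2+\varrho^2)$ for all real $s$, and $|z-s|^2\ge(1-o(1))s^2$ for $|s|\ge a$. Hence

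$$g(z)/y\le\kappa+C\epsilon^{-2}a^\gamma+o(1).$$

Since $a$ is arbitrary, $g(z)\le(\kappa+o(1))y$ in this region. For $|y|<\epsilon\varrho$, monotonicity in $|y|$ gives $g(z)\le(\kappa+o(1))\epsilon\varrho$. Letting $\epsilon\to0$ completes the proof. ∎

**Lemma 4.3.** *Assume (A1)–(A3) and $t_0=o(t)$. Let $(E,\bar b)$ be splitting, with $\|E\|$ and $\|\bar b-b\|$ negligible. If $\psi\in\Pi_k$ satisfies $\int\psi(\xi/\omega)^2d\mathfrak m\le\tau^2$, then $k\ge(1-o(1))k_*$.*

*Proof.* Suppose that $k\le\theta k_*$ along a subsequence, with $\theta<1$.

**Step 1: from points to intervals.** Put $\Delta=n^{-C_0}e^{-t}$. By (2.5), $|\psi(\bar\sigma_{ji})|\le n^C$ for $j\le N$, and the open discs of radius $\Delta/2$ about these $\bar\sigma_{ji}$ are disjoint. Call $j$ good if one of its $l$ discs contains no zero of $\psi$. The number of other indices is at most

$$2k_*/l=\kappa^{-1}t\,(t_0/t)^{1+\alpha}=o(t).$$

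If $\bar\sigma$ is the centre of a zero-free disc and $|s-\bar\sigma|\le\Delta/(4k_*)$, then

$$|\psi(s)|\le|\psi(\bar\sigma)|\Big(1+\frac1{2k_*}\Big)^{2k}\le3n^C .$$

After scaling by $t^\alpha$, these intervals satisfy the hypotheses of Lemma 4.2. Put $\Psi(\xi)=\psi(\xi/\omega)$. The Bernstein–Walsh inequality, Lemma 4.2 and $2k_*\varrho=t/\kappa$ give

$$\ln|\Psi(\xi)|\le C\ln n+2k\,g\Big(\frac{\xi}{2\kappa k_*}\Big)\le\theta|\operatorname{Im}\xi|+o(t),\qquad|\xi|\le t. \tag{4.5}$$

**Step 2: removing the term $o(t)$.** Choose $\epsilon>0$ with $\theta'=\theta+3\epsilon<1$, and put

$$G(\xi)=\Psi(\xi)\,\frac{\sin\epsilon\xi}{\epsilon\xi}\,e^{-\epsilon\xi^2/t}.$$

Then $G$ is even and $G(0)=1$. On the real line, $|\Psi|\ge|G|\max\{1,\epsilon|\xi|\}$. By (4.5),

$$\ln|G(\xi)|\le\theta'|\operatorname{Im}\xi|+o(t)-\epsilon|\xi|^2/t,\qquad|\xi|\le t .$$

For large $t$, this gives $|G(\xi)|<e^{\theta'|\operatorname{Im}\xi|}$ when $t/2\le|\xi|\le t$. So $\Lambda=\max_{[-t,t]}|G|\ge1$ is attained at some $\xi_0\in[0,t/2]$. The maximum principle for $G(\xi)e^{\pm i\theta'\xi}$ on the two half-discs gives

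$$|G(\xi)|\le\Lambda e^{\theta'|\operatorname{Im}\xi|},\qquad|\xi|\le t. \tag{4.6}$$

By Cauchy's estimate, $|G'|\le3\Lambda$ on $[0,t-1]$. Hence $|G|\ge\Lambda/2$ on $[\xi_0,\xi_0+1/6]$. Lemma 2.1(b) yields

$$\tau^2\ge\int\Psi^2d\mathfrak m\ge c\Lambda^2\,\frac{\max\{1,\epsilon\xi_0\}^2}{1+\xi_0}\ge c\epsilon\Lambda^2 .$$

Thus $\Lambda$ is bounded.

**Step 3: passing to the limit.** By (4.6) and Montel's theorem, a subsequence of the functions $G$ converges locally uniformly to an even entire function $F$. It has exponential type at most $\theta'$, and $F(0)=1$. Apply Lemma 2.1(a) to $G^2$ multiplied by compactly supported cut-off functions that increase to one. Since $G^2\le\Psi^2$ on $\mathbb R$, inequality (2.3) gives

$$\tau^2\ge1+\frac{\tau^2-1}{c_\nu}\int_0^\infty F(\xi)^2\xi^{2\nu-1}d\xi\ge1+(\tau^2-1)(\theta')^{-2\nu}>\tau^2 .$$

This is a contradiction. ∎

We can now state the main result.

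**Theorem 4.1.** *Consider the model (2.1) under (A1)–(A3), with $l\to\infty$. Every stable and splitting run has the following properties.*

*(i) If $\omega/l=o(t^{1+\alpha})$, that is, if $t_0=o(t)$, then*

$$k_{DP}=(1+o(1))\,\frac{\omega}{2\,\Gamma(1+\alpha)}\Big(\frac{\pi}{\ln(1/\mathbf u)}\Big)^{\alpha}.$$

*(ii) Whatever the relative size of $t$ and $t_0$, for large $t$,*

$$c\,\omega\max\{t,t_0\}^{-\alpha}\le k_{DP}\le C\,\omega\max\{t,t_0\}^{-\alpha}.$$

*In the Gaussian model (2.6), both statements hold with probability tending to one.*

*Proof.* Both upper bounds follow from Theorem 3.1. The lower bound in (i) follows from (2.4) and Lemma 4.3.

For the lower bound in (ii), put $t_1=\max\{t,t_0\}$. By (A3) and $l\to\infty$, we have $t_1^{1+\alpha}=o(\omega)$. Suppose that $k_{DP}=o(\omega t_1^{-\alpha})$ along a subsequence. Choose $t'$ with $t'/t_1\to\infty$ so slowly that $(t')^{1+\alpha}=o(\omega)$ and $k_{DP}=o(\omega(t')^{-\alpha})$.

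Then (A1)–(A3) and (2.5) remain true with $t'$ in place of $t$, and $t_0=o(t')$. The perturbations are still negligible, since that notion depends only on $n$. Lemma 4.3 with $t'$ gives $k_{DP}\ge(1-o(1))\omega(t')^{-\alpha}/(2\kappa)$, a contradiction.

The bounds are uniform over stable and splitting runs with a given $C_0$, because they apply to a worst run for each problem in the sequence. The last assertion therefore follows from Lemma 4.1. ∎

## 5 Choice of computing precision

In the cost estimate of [12], the matrix-vector products dominate, and halving the word length halves their cost. We idealize this by charging each iteration a cost proportional to $t$. The work of a run is then $t\,k_{DP}$. Doubling the number of digits replaces $\mathbf u$ by $\mathbf u^2$.

**Corollary 5.1.** *Consider the model (2.1) with Gaussian errors (2.6). Assume (A1)–(A3) and $\omega/l=o(t^{1+\alpha})$. Then, in probability,*

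$$\frac{k_{DP}(\mathbf u)}{k_{DP}(\mathbf u^2)}\to2^\alpha,\qquad \frac{\mathrm{work}(\mathbf u)}{\mathrm{work}(\mathbf u^2)}\to2^{\alpha-1}.$$

*Proof.* The hypotheses are unchanged when $t$ is replaced by $2t$, and $\omega$ does not depend on the precision. Apply Theorem 4.1(i) to both runs. ∎

The hypotheses hold, for example, for $\omega=t^{2+\alpha}$, $l=\lceil t^2\rceil$, $r=\lceil tN\rceil$ and $\|U_j^Te\|^2=\delta^2/r$. Table 5.1 lists the limiting ratios.

**Table 5.1.** Effect of halving the number of digits under the hypotheses of Corollary 5.1.

| Ill-posedness | Factor in iterations | Factor in work |
|---|---|---|
| mild, $1/2<\alpha<1$ | between $\sqrt2$ and $2$ | between $1/\sqrt2$ and $1$ |
| boundary, $\alpha=1$ | $2$ | $1$ |
| moderate, $\alpha>1$ | more than $2$ | more than $1$ |

In this range, halving the precision never halves the work, and for $\alpha=2$ it doubles it. The cost of reorthogonalization grows quadratically with $k_{DP}$, so including it would not favour the lower precision.

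The effect requires large multiplicities, since the range $\omega/l\ll t^{1+\alpha}\ll\omega$ is empty for bounded $l$. If $l\to\infty$ but $t=O(t_0)$, Theorem 4.1(ii) gives an iteration count of order $(l^\alpha\omega)^{1/(1+\alpha)}$. This order does not depend on the precision, which is consistent with the cost estimate in [12].

The upper bounds apply to every stable floating point run. The lower bounds need splitting, which we have proved for the Gaussian model and do not claim for every IEEE computation. If $A=I_l\otimes A_0$ and all blocks of $b$ are equal, for instance, deterministic rounding can make the same errors in every block. We also have no explicit estimates of the $o(1)$ terms and report no experiments, so the accuracy of (1.2) at 24 or 53 bits remains to be tested.

## 6 Conclusion

We have determined how the iteration count of fully reorthogonalized LSQR depends on the precision, for model ill-posed problems with singular values $j^{-\alpha}$ of high multiplicity. Under (A1)–(A3) and $\omega/l=o(t^{1+\alpha})$, the quantity (1.2) is an asymptotic upper bound for every stable run, and Gaussian errors attain it with probability tending to one. With those errors and a cost per iteration proportional to the number of digits, lower precision saves work for $\alpha<1$, breaks even at $\alpha=1$, and adds work for $\alpha>1$. The exact constants at the two ends of this range, and the case of multiplicities that vary with $j$, are left open.
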